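# Near-Optimal Robust Safe Sets for Linear Systems with a Bounded Number of Stored States per Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Learning Model Predictive Controller (LMPC) represents its safe set and its value function by stored states, inputs and costs. The known construction stores a number of states that is exponential in the prediction horizon. This paper shows that a bounded number of states per time step is enough. We consider known linear systems with $n$ states, bounded additive disturbances, compact convex constraints and convex Lipschitz stage costs. For each $\varepsilon\in(0,1]$ we construct a data set with at most $2^{O(n^2)}\varepsilon^{-6n}$ states per time step. Its safe policy satisfies the constraints from every initial state at which some causal policy satisfies them with relative margin $\varepsilon$. Its worst-case cost exceeds that of the best such policy by at most $2\varepsilon$ per step, in normalized units. The bound does not depend on the task duration, the system matrices, the number of inputs or the disturbance set. For polyhedral problems, the data are computed with a number of linear programs that is linear in the duration. The exponent of $1/\varepsilon$ is optimal up to a constant factor, and no duration-independent bound exists without a margin or with uncertain system matrices.

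## I. Introduction

LMPC builds the terminal set and the terminal cost of a predictive controller from stored data [2]. For a deterministic linear system with convex constraints, one stored trajectory certifies that the task can be completed. Under a constraint qualification, the fixed points of the learning iteration are optimal [3].

Rosolia, Zhang and Borrelli [1] showed that the visited states no longer suffice in the presence of disturbances. They store the vertices of the predicted reachable sets, as in min–max MPC [4]. For a disturbance set with $l$ vertices and a horizon $N$, this takes about $l^{N-1}$ states per time step and iteration. Sampling avoids the enumeration, but gives probabilistic guarantees [5]. This leaves a basic question: *how much data does a robust safe set need in order to match the best feedback policy?*

Several methods fix the complexity of the policy or of the sets in advance. Examples are affine disturbance feedback [6], polytopic tubes with a fixed configuration [7], [8], and zonotopic inner approximations [9], [10]. They provide no system-independent bound on the complexity needed to approach the maximal robust controllable set. Exact set iterations do approach the maximal set [11], [12], but they do not control the number of vertices.

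Other methods approximate each step of dynamic programming separately. The errors of the $T$ steps then add up, and optimal polyhedral approximation [13] leads to about $(T/\varepsilon)^{n/2}$ states per step. Dual dynamic programming [14] selects the states adaptively, and its best known bounds are linear in $T$ [15], [16]. These bounds, however, contain the $n$th power of Lipschitz constants of the value functions. Such constants grow with $T$ already for an integrator, and under hard constraints the value functions are not finite everywhere. Error accumulation has been removed for the forward reachable sets of unconstrained linear systems [17], where no feedback policy has to be found.

In this paper we consider linear, possibly time-varying, systems with additive disturbances, convex constraints and convex Lipschitz costs. We show that:

*i)* $M=2^{O(n^2)}\varepsilon^{-6n}$ stored states per time step match the domain of every causal policy that has constraint margin $\varepsilon$. They also match its worst-case cost up to $2\varepsilon$ per step, in normalized units (Theorem 1).

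*ii)* For polyhedral problems, these states can be computed with $(2^n/\varepsilon)^{O(n)}\,T$ linear programs (Theorem 2). The state dimension does not enter the exponent of $T$.

*iii)* At least $(4\varepsilon)^{-(n-1)/2}$ states may be needed at one time step. Without a margin the number can be $2^T$, and with an uncertain state matrix it can be $(T/2)^{(n-1)/2}$ (Theorem 3).

Robustness therefore costs as much storage as a fixed number of trajectories, whatever the system and the length of the task. To our knowledge, this is the first bound of this kind. The construction is offline and uses the model, and its constants are large. We do not claim that the closed-loop iterations of [1] find these states.

Two earlier ideas guided the proof. Steering along a frozen direction, so that errors are of second order, is the method of Blackwell [18] and of Krasovskii and Subbotin [19]. Cutting a long product into blocks, with a recursion depth independent of its length, is in the spirit of factorization forests [20].

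Section II recalls safe sets, and Section III explains the difficulty. Section IV states the problem. Sections V and VI give the construction, and Section VII derives its properties. Section VIII contains the lower bounds.

## II. Technical Background

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad w_t\in\mathcal W_t,\quad t=0,\dots,T-1, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. The constraints $(x_t,u_t)\in\mathcal Z_t$ and $x_T\in\mathcal Z_T$ are convex, as are the stage costs $h_t$. We use time-indexed versions of the objects in [1].

**Definition 1 (Data Set).** A data set consists of finitely many triples $(x^i_t,u^i_t,J^i_t)$ for each $t<T$, and finitely many pairs $(x^i_T,J^i_T)$. Its convex safe set is $\mathcal{CS}_t=\operatorname{conv}\{x^i_t\}$. Its $Q$-function is
$$Q_t(x)=\min\Big\{\sum_i\lambda_iJ^i_t:\ \sum_i\lambda_ix^i_t=x,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\},$$
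which equals $+\infty$ outside $\mathcal{CS}_t$. Its safe policy is $\kappa_t(x)=\sum_i\lambda_i^*u^i_t$, where $\lambda^*$ is a minimizer.

**Definition 2 (Safe Data Set).** A data set is safe if $x^i_T\in\mathcal Z_T$ and $J^i_T\ge0$ for all $i$, and every triple $(x,u,J)$ stored at a time $t<T$ satisfies
$$(x,u)\in\mathcal Z_t,\qquad J\ge h_t(x,u)+Q_{t+1}(A_tx+B_tu+w)\quad\forall w\in\mathcal W_t. \tag{2}$$

Averaging (2) with the weights $\lambda^*$ gives the following standard fact [1], [21].

**Proposition 1.** For a safe data set and $x_0\in\mathcal{CS}_0$, the safe policy keeps $x_t\in\mathcal{CS}_t$ and satisfies all constraints. Its total cost is at most $Q_0(x_0)$ for every disturbance sequence.

## III. Computing Safe Sets From Few Data

Suppose that the safe sets are computed backward in time and pruned to $M$ vertices after each step. Each pruning loses a fixed fraction of the set, so $M$ must grow with $T$. When the state matrix is uncertain, this loss cannot be avoided (Theorem 3). For additive disturbances, three observations remove it.

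First, errors that the disturbance-free system can contract do not accumulate.

Second, if contraction is impossible on an interval, then some coordinate acts as an integrator there. Its total variation is bounded by an absolute constant, however long the interval is. The accumulated cost is a second such integrator.

Third, consider a stretch on which these two integrators move by at most $\eta$. It is enough to track one linear combination of them and to enclose the other in an interval. The resulting error is of order $\eta^2$, and there are only about $1/\eta$ such stretches. The tracked combination is the cost of a new problem with one state fewer, which allows an induction on $n$.

The new problem changes from one stretch to the next. We therefore describe the errors by sets that depend on the system but not on the problem.

## IV. Problem Formulation

**Assumption 1.** Each $\mathcal W_t$ is compact and contains the origin.

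**Assumption 2.** Each $\mathcal Z_t$ is compact and convex, and it lies in the unit ball of a norm $|\cdot|_t$. This norm is defined on $\mathbb R^n\times\mathbb R^d$ for $t<T$ and on $\mathbb R^n$ for $t=T$.

**Assumption 3.** On $\mathcal Z_t$, the cost $h_t$ is convex, takes values in $[0,\ell_t]$ and is $\ell_t$-Lipschitz for $|\cdot|_t$, where $\ell_t>0$. We write $\ell=\sum_{t<T}\ell_t$.

Let $\mathcal Z_t^\varepsilon$ be the set of points whose closed $\varepsilon$-ball lies in $\mathcal Z_t$. Let $V^\varepsilon_T$ equal $0$ on $\mathcal Z_T^\varepsilon$ and $+\infty$ elsewhere, and define
$$V_t^\varepsilon(x)=\min_{u:\,(x,u)\in\mathcal Z_t^\varepsilon}\ \sup_{w\in\mathcal W_t}\big[h_t(x,u)+V_{t+1}^\varepsilon(A_tx+B_tu+w)\big].$$
Then $V_0^\varepsilon$ is the least worst-case cost over all causal policies, linear or not, that satisfy the constraints with margin $\varepsilon$. Our objective is a safe data set such that:

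1. $\mathcal{CS}_0$ contains every $x$ with $V_0^\varepsilon(x)<\infty$;
2. $Q_0\le V_0^\varepsilon+2\varepsilon\ell$;
3. the number of states stored at each time depends only on $n$ and $\varepsilon$.

**Remark 1.** No stability, controllability or recourse assumption is made. If the $\mathcal Z_t$ are symmetric convex bodies, they can serve as the unit balls, and $\mathcal Z_t^\varepsilon=(1-\varepsilon)\mathcal Z_t$. By scaling, a task that is feasible from $x$ against $\mathcal W_t$ is then feasible with margin $\varepsilon$ from $(1-\varepsilon)x$ against $(1-\varepsilon)\mathcal W_t$.

## V. Preliminaries

This section introduces a class of problems that is closed under the removal of one state. Throughout, $C$ denotes an absolute constant that may change from line to line.

### A. Plants

**Definition 3 (Plant).** A plant of order $k$ on the instants $\{0,\dots,T\}$, with $T\ge0$, consists of:

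- $k$-dimensional spaces $F_t$ and dynamics $x_{t+1}=L_t(x_t,u_t)+G_tw_t$, where $L_t,G_t$ are linear and $w_t\in\mathcal W_t$;
- norms $|\cdot|_t$ on $F_t\times\mathbb R^d$ for $t<T$, and a norm $|\cdot|_T$ on $F_T$;
- weights $c_t\ge0$ with $\sum_tc_t\le1$ and $c_T=0$.

The plant is *viable* if, from some initial state, some policy depending on past disturbances keeps all these norms at most $1$ for all disturbances.

A trajectory is *nominal* if $w\equiv0$. For $x\in F_t$, let $\|x\|_t$ be the least number that bounds all the norms $|\cdot|_j$, $j\ge t$, along some nominal trajectory from $x$. This is a norm, and we denote its unit ball by $\mathcal B_t$. It does not increase along a minimizing trajectory. Under a policy that shows viability we have $x_t\in\mathcal B_t$, because all later disturbances may vanish.

### B. Games and Tubes

We append the accumulated cost $y\in\mathbb R$ to the state. For $X\subseteq F_t\times\mathbb R$, let
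$$X^\downarrow=\{(x,y):\ (x,\bar y)\in X\text{ for some }\bar y\ge y\}.$$
A *target of height $H$* is a set $K=K_\circ^\downarrow$, where $K_\circ$ is a compact convex subset of $\mathcal B_t\times[m,m+H]$ for some $m$. It may be empty. A *segment* is a nonempty set of consecutive instants.

**Definition 4 (Game).** A game on the segment $\{s,\dots,\tau\}$ consists of a target $K$ at time $\tau$ and, for $s\le t<\tau$:

- a compact convex set $\mathcal A_t$ of triples $(x,u,\mu)$ with $|(x,u)|_t\le1$ and $|\mu|\le c_t$;
- a linear function $g_t$ with $|g_t|\le c_t$ on $\mathcal W_t$.

The *successors* of $(x,y)$ under $(u,\mu)$ are the points $(L_t(x,u)+G_tw,\ y+\mu+g_t(w))$ for $w\in\mathcal W_t$.

Let $\operatorname{Pre}_t(X)$ be the set of $(x,y)$ for which some $(x,u,\mu)\in\mathcal A_t$ gives only successors in $X$. The winning set is $\operatorname{Win}=\operatorname{Pre}_s\cdots\operatorname{Pre}_{\tau-1}(K)$. We use two facts.

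**(F1)** If $K$ is a target of height $H$, then $\operatorname{Pre}_t(K)$ is a target of height $H+4c_t$.

Indeed, this set is closed, convex and downward closed. If it contains $(x,y)$, then $w=0$ shows that $x\in\mathcal B_t$. Moreover $y\le m+H+2c_t$, and the set contains $(x,m-2c_t)$.

**(F2)** Let $\delta\in(0,1)$, and let $(x^*,y^*)$ maximize $y$ over $K_\circ$. The *flattened* target
$$K^\flat=\{(x,(1-\delta)y+\delta y^*):(x,y)\in K_\circ\}^\downarrow$$
has height $(1-\delta)H$ and satisfies $K\subseteq K^\flat\subseteq K+2\delta\mathcal B_t\times\{0\}$. We put $\emptyset^\flat=\emptyset$.

For the last inclusion, write $(x,(1-\delta)y+\delta y^*)$ as $(1-\delta)(x,y)+\delta(x^*,y^*)+(\delta(x-x^*),0)$.

**Definition 5 (Tube).** An $\varepsilon$-tube of width $M$ from $X$ to $Y$ consists of sets $\mathcal S_t\subset F_t\times\mathbb R$, $s\le t\le\tau$, of at most $M$ points each. With $P_t=(\operatorname{conv}\mathcal S_t)^\downarrow$, we require that:

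- $X\subseteq P_s$ and $P_\tau\subseteq Y$;
- for $t<\tau$ and $(x,y)\in\mathcal S_t$, there are $u$ and $(\hat x,\hat u,\mu)\in\mathcal A_t$ with $|(x-\hat x,u-\hat u)|_t\le\varepsilon$, such that all successors of $(x,y)$ under $(u,\mu)$ lie in $P_{t+1}$.

Errors are described by offsets. An *$\varepsilon$-offset* at time $t$ is a polytope in $F_t\times[0,\varepsilon]$ that contains the origin.

### C. Blocks and Integrators

**Proposition 2.** The instants of a viable plant of order $k\ge1$ can be partitioned into segments, called *blocks*, such that each block $\Gamma=\{s,\dots,\tau\}$ has the following properties.

*(i) Contraction.* There is a family of at most $9^k+1$ nominal trajectories starting at time $s$, including the zero trajectory, with $|\cdot|_t\le4$ for $t\in\Gamma$. The convex hulls $O_t$ of their states satisfy $\mathcal B_s\subseteq O_s$ and, if $\tau<T$, also $O_{\tau+1}\subseteq\frac12\mathcal B_{\tau+1}$.

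*(ii) Integrator.* There are linear functionals $\xi_t$, $t\in\Gamma$, and a nominal trajectory $(b_t,v_t)$ whose norms $|\cdot|_t$ and $\|\cdot\|_t$ are at most $100$, such that
$$\xi_t(b_t)=1,\qquad|\xi_t(x)|\le\tfrac2{25}\|x\|_t,\qquad\sum_{t=s}^{\tau-1}\nu_t\le\tfrac12. \tag{3}$$
Here
$$\nu_t=\max_{\xi_t(x)=0,\ |(x,u)|_t\le9}|\xi_{t+1}(L_t(x,u))|+\max_{w\in\mathcal W_t}|\xi_{t+1}(G_tw)|.$$

*Proof:* See Appendix A. ∎

On a block, put $x'=x-\xi_t(x)b_t$ and $u'=u-\xi_t(x)v_t$. The dynamics split as
$$x'_{t+1}=\big(L_t(x'_t,u'_t)+G_tw_t\big)', \tag{4}$$
$$\xi_{t+1}(x_{t+1})=\xi_t(x_t)+\xi_{t+1}\big(L_t(x'_t,u'_t)+G_tw_t\big). \tag{5}$$

Fix $\gamma>0$ with $\gamma\ge2\sum_{t\in\Gamma}c_t$. The *reduced plant* on $\Gamma$ has the spaces $\ker\xi_t$ and the dynamics (4). For $t<\tau$ its norms and weights are
$$|\cdot|'_t=\tfrac19|\cdot|_t,\qquad c'_t=\nu_t+c_t/\gamma,$$
and its terminal norm is $\frac19\|\cdot\|_\tau$. It has order $k-1$, and its weights sum to at most $1$. Since $1+\frac2{25}\cdot100=9$,
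$$x\in\mathcal B_t,\ |(x,u)|_t\le1\ \Longrightarrow\ |(x',u')|'_t\le1, \tag{6}$$
and likewise for the terminal norm. Applying this along trajectories shows that the reduced plant is viable, and that $x\in\mathcal B_t$ implies $x'\in\mathcal B'_t$.

## VI. Safe Set Construction

### A. Adding One State

Fix a block and its number $\gamma$. Let $\delta\le10^{-6}$, and put
$$\eta=2\delta^2,\qquad\rho=3\cdot10^4\,\delta.$$
Let $D$ be the regular polygon inscribed in the unit circle that has $2\lceil50/\delta\rceil$ vertices, one of which is $(1,0)$. Its inradius is at least $(1+\delta^2/1000)^{-1}$. Hence, in the Euclidean norm,
$$|\alpha|\le R\le1000\,\delta\ \Longrightarrow\ \alpha\in(R+\delta^3)D. \tag{7}$$

For a $\delta$-offset $E$ of the reduced plant at time $t$ and $r>0$, define the *lift*
$$\Lambda_r(E)=\big\{(e+\alpha_1b_t,\ \gamma\alpha_2):\ (e,\theta)\in E,\ \alpha\in(r+\theta)D,\ \alpha_2\ge0\big\}.$$
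The cost error $\theta$ of the reduced plant thus becomes part of the radius of the error in the two integrators. The lift contains the origin. It is the convex hull of the points for which $(e,\theta)$ is a vertex of $E$ and $\alpha=(r+\theta)p$, with $p$ a vertex of $D$ and $p_2\ge0$.

**Proposition 3.** Let $I=\{s,\dots,\tau\}$ be a segment of the block with $\sum_{t=s}^{\tau-1}c'_t\le\eta$. Let $E^-$ and $E^+$ be $\delta$-offsets of the reduced plant at $s$ and $\tau$. Suppose that every game of the reduced plant on $I$, with a target $K'$ of height $12\delta^2$, has a $\delta$-tube of width $M'$ from $\operatorname{Win}'+E^-$ to $K'+E^+$.

Let $\delta\le r\le152\delta$. Then every game of the original plant on $I$ whose winning set has height $\gamma/\delta$ has a $\rho$-tube of width $C\delta^{-6}M'$
$$\text{from}\quad\operatorname{Win}+\Lambda_r(E^-)\quad\text{to}\quad K+\Lambda_{r+147\delta^3}(E^+).$$

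*Proof:* See Appendix B. ∎

### B. Offsets That Serve Every Game

**Proposition 4.** There are numbers $M_k(\varepsilon)\le2^{Ck^2}\varepsilon^{-6k}$ with the following property. Take $\varepsilon\in(0,1]$, a viable plant of order $k$, and a partition of its instants into at most $\varepsilon^{-2}$ segments. Then each segment $I$ has $\varepsilon$-offsets $E_I^-$ and $E_I^+$, at its first and last instant, such that:

*(a)* Every game on $I$ with a target $K$ of height $12\varepsilon^2$ has an $\varepsilon$-tube of width $M_k(\varepsilon)$ from $\operatorname{Win}+E_I^-$ to $K+E_I^+$.

*(b)* Suppose that $I$ ends at $t$ and is followed by $I'$. For every $(e,\theta)\in E_I^+$ there is $v$ with $|(e,v)|_t\le\varepsilon$ and $(L_t(e,v),\theta)\in E_{I'}^-$.

*(c)* If $I$ ends at $T$, then $|e|_T\le\varepsilon$ for all $(e,\theta)\in E_I^+$.

Each offset is the convex hull of at most $M_k(\varepsilon)$ points.

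*Proof:* See Appendix C. ∎

**Remark 2.** The offsets are chosen before the game. The errors of the reduced plant can therefore be carried across a change of game, instead of being paid again on each stretch. As a result, the accuracy changes by only a constant factor from one order to the next, and the exponent of $1/\varepsilon$ is linear in $k$.

## VII. Properties

### A. Size, Safety and Performance

**Theorem 1.** Let Assumptions 1–3 hold and let $\varepsilon\in(0,1]$. There is a safe data set with at most
$$M=2^{Cn^2}\varepsilon^{-6n}$$
states at each time, such that $Q_0(x)\le V_0^\varepsilon(x)+2\varepsilon\ell$ for all $x$. In particular, $\mathcal{CS}_0$ contains every state from which the task is robustly feasible with margin $\varepsilon$. The constant $C$ is absolute.

*Proof:* If $V_0^\varepsilon\equiv+\infty$, take the empty data set. Otherwise (1), with the weights $c_t=\ell_t/\ell$, is a viable plant. Consider the game on $\{0,\dots,T\}$ with $g_t=0$ and
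$$\mathcal A_t=\{(x,u,\mu):(x,u)\in\mathcal Z_t^\varepsilon,\ h_t(x,u)/\ell\le\mu\le c_t\},\qquad K=(\mathcal Z_T^\varepsilon\times\{0\})^\downarrow.$$
Its winning set is $\{(x,y):y\le-V_0^\varepsilon(x)/\ell\}$.

Apply Proposition 4 with a single segment. Offsets contain the origin, so (a) and (c) give an $\varepsilon$-tube of width $M$ from $\operatorname{Win}$ to $\mathcal Z_T\times(-\infty,\varepsilon]$. For each $(x,y)\in\mathcal S_t$, store $x$, its input $u$ and the cost $J_t(y)$, where
$$J_t(y)=\ell(\varepsilon-y)+\varepsilon\sum_{j=t}^{T-1}\ell_j.$$
This function is affine and decreasing in $y$. Hence $(x,y)\in P_t$ implies $Q_t(x)\le J_t(y)$.

The terminal conditions of Definition 2 hold. For $t<T$, the pair $(x,u)$ is within $\varepsilon$ of some $(\hat x,\hat u)\in\mathcal Z_t^\varepsilon$ with $h_t(\hat x,\hat u)\le\ell\mu$. Therefore $(x,u)\in\mathcal Z_t$ and $h_t(x,u)\le\ell\mu+\varepsilon\ell_t$. Every successor state $x^+$ satisfies
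$$h_t(x,u)+Q_{t+1}(x^+)\le\ell\mu+\varepsilon\ell_t+J_{t+1}(y+\mu)=J_t(y),$$
which is (2). Finally, if $V_0^\varepsilon(x)<\infty$, then $(x,-V_0^\varepsilon(x)/\ell)\in P_0$. This gives the bound on $Q_0$. ∎

### B. Time-Invariant Systems

The data can be pooled into one safe set and one $Q$-function, as in [1].

**Corollary 1.** In addition, let the system, the constraint set $\mathcal Z$ and the cost $h$ be time invariant. Let $\mathcal Z_T=\mathcal O$ be a polytope with $m$ vertices that is robust positive invariant for a linear feedback $u=K_{\mathcal O}x$. Assume that this feedback satisfies the constraints and has zero cost on $\mathcal O$.

Then there are at most $MT+m$ triples whose safe set $\mathcal{CS}$ is robust control invariant. Their safe policy $\kappa$ satisfies the constraints. Their $Q$-function satisfies $0\le Q\le V_0^\varepsilon+2\varepsilon\ell$ and
$$Q(x)\ge h(x,\kappa(x))+Q(Ax+B\kappa(x)+w)\qquad\forall x\in\mathcal{CS},\ w\in\mathcal W.$$

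*Proof:* Pool the triples of Theorem 1 for $t<T$ with the triples $(v,K_{\mathcal O}v,0)$, where $v$ runs over the vertices of $\mathcal O$. All stored costs are nonnegative, $Q=0$ on $\mathcal O$, and $Q\le Q_t$ for all $t\le T$. Each triple therefore satisfies (2) with $Q$ in place of $Q_{t+1}$. Averaging gives the claim. ∎

### C. Computation

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that the $\mathcal Z_t$ and the unit balls are polytopes given by inequalities, the $\mathcal W_t$ are polytopes given by vertices, and the $h_t$ are maxima of finitely many affine functions. Let $S$ be the number of real parameters in this description, and put $\bar M=(2^n/\varepsilon)^{Cn}$.

Then a data set as in Theorem 1 can be computed by solving at most $\bar MT$ linear programs of size at most $\bar MS^C$, with at most $\bar MS^C$ further operations. Operations are counted in exact real arithmetic.

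*Proof:* We follow the construction in the Appendix. It has a part that depends only on the plant and a part that depends on the game.

*The plant.* The recursion has depth $n$, and the plants at a given depth occupy disjoint sets of instants. Each ball $\mathcal B_t$ is the projection of a polyhedron of size $S^C$. The nets, the contraction tests and the trajectories of Appendix A take $2^{Cn^2}$ linear programs per instant. The separating functionals are Farkas multipliers of a failed test. The offsets are then given by explicit lists of at most $M$ points.

Viability is used only to obtain the last inequality in (3), which can be checked directly. If it fails at some depth, the original plant is not viable. Then $V_0^\varepsilon\equiv+\infty$, and we return the empty data set.

*The games.* Appendix B does not need the winning set itself. It needs only an interval $[m,m+H]$ for it, which (F1) and (F2) provide.

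Step 4 of Appendix C uses the winning set $\operatorname{Win}_j$ of a piece to define the preceding target. Compute the tubes of the pieces from last to first. Once the tube of piece $j$ is known, with initial set $P_s$ and initial offset $\hat E^-$, replace $\operatorname{Win}_j$ by
$$X_j=\{z\in\mathcal B_s\times[m,m+H]:\ z+\hat E^-\subseteq P_s\}^\downarrow.$$
This target has the same height bound, contains $\operatorname{Win}_j$, and satisfies $X_j+\hat E^-\subseteq P_s$. Step 4 uses nothing else.

The set $X_j$ is described with one vector of convex multipliers for each listed point of $\hat E^-$. Flattening takes one linear program, and $\operatorname{Pre}_t$ takes one copy of the description for each vertex of $\mathcal W_t$. The description of $X_j$ does not involve those of later targets. Passing to a reduced game adds at most $S^C$ to the size. Hence all sets are projections of polyhedra of size $\bar MS^C$. At order zero the targets are half-lines, and each step takes one linear program.

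At each depth, an instant belongs to at most $M$ games. This gives the stated counts. Once the states and costs are known, each input is obtained from (2) by one more linear program. ∎

## VIII. Lower Bounds

The following examples show that the exponent of $1/\varepsilon$ must be linear in $n$. They also show that both the margin and the additive form of the uncertainty are needed.

**Theorem 3.**

*(i)* For $n\ge2$ and $\varepsilon\le1/4$, there is a task with scalar disturbances and $V_0^\varepsilon(0)=0$ for which every safe data set with $0\in\mathcal{CS}_0$ stores at least $(4\varepsilon)^{-(n-1)/2}$ states at time $T$.

*(ii)* There are a time-invariant system with $n=3$ and a state $x_0$ from which the task is robustly feasible, without margin, for every $T$. Every safe data set with $x_0\in\mathcal{CS}_0$ stores at least $2^t$ states at time $t$.

*(iii)* Let $n\ge2$, $T\ge2$ and $x_{t+1}=A_tx_t$, where $A_t$ is uncertain with spectral norm at most $1$. Let the state constraint be the Euclidean unit ball. Every data set that is safe for all such matrices, and for which $\mathcal{CS}_0$ contains a state of norm $1/2$, stores at least $(T/2)^{(n-1)/2}$ states at some time.

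*Proof:* Take zero costs, and let $\mathbb B$ be the Euclidean unit ball. For $0<\beta<1$, a polytope between $(1-\beta)\mathbb B$ and $\mathbb B$ has at least $(2\beta)^{-(n-1)/2}$ vertices. Indeed, the caps $\{p:p^\top x\ge1-\beta\}$ of its vertices cover the unit sphere. Each has an angular radius $\phi$ with $\sin^2\phi\le2\beta$, and it covers a fraction at most $\sin^{n-1}\phi$.

*(i)* Take $A_t=I$, $B_t=0$ and the state constraint $\mathbb B$. The ball is a limit of zonotopes. Hence there are segments $\mathcal W_t=[-g_t,g_t]$ whose sum lies between $(1-2\varepsilon)\mathbb B$ and $(1-\varepsilon)\mathbb B$. The set $\mathcal{CS}_T$ contains this sum and lies in $\mathbb B$. Take $\beta=2\varepsilon$.

*(ii)* For $w\in[-1,1]$, let
$$x_1^+=\tfrac12(x_1+w),\qquad x_2^+=\tfrac12(x_1-w),\qquad x_3^+=\tfrac14(x_3-u).$$
Put $\sigma(x)=1+x_3-x_1^2-|x_2|$. The state constraints are $\sigma(x)\ge0$ and $x_3\le0$, and the input constraint is $|x_2|\le u\le1$. Start from $x_0=(0,0,-1)$, where $\sigma=0$. Expanding gives
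$$4\sigma(x^+)=\sigma(x)-(u-|x_2|)+(1-w^2)+2\big(1-x_1w-|x_1-w|\big).$$
For $|x_1|\le1$, the last two terms are nonnegative and vanish when $w=\pm1$. Hence $u=|x_2|$ is feasible forever. Moreover, every feasible policy has $\sigma=0$ along every sequence of disturbances $\pm1$.

At time $t$, these sequences give $2^t$ points of $\mathcal{CS}_t$ with distinct values of $x_1$. The function $\sigma$ is nonnegative on the stored states, and it is the sum of $-x_1^2$ and a concave function. A point with $\sigma=0$ can therefore be a convex combination only of stored states with the same $x_1$.

*(iii)* Let $R_t$ be the largest norm in $\mathcal{CS}_t$. Then $R_t\mathbb B\subseteq\mathcal{CS}_{t+1}\subseteq R_{t+1}\mathbb B$. Since $R_0\ge1/2$ and $R_T\le1$, some $t$ satisfies $R_t/R_{t+1}\ge2^{-1/T}\ge1-1/T$. Take $\beta=1/T$. ∎

## IX. Conclusions

For linear systems with additive disturbances and convex constraints, a robust safe set and its $Q$-function can match every causal policy that has a constraint margin, up to a small additive error in worst-case cost. The number of stored states per time step depends only on the state dimension and the margin. For fixed $n\ge2$, its worst case lies between the orders $\varepsilon^{-(n-1)/2}$ and $\varepsilon^{-6n}$. For polyhedral problems, the states can be computed with a number of linear programs that is linear in the task duration.

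The exact exponent remains open. We also do not know whether the same bound holds for the expected cost, or whether closed-loop iterations can find such a small data set.

## X. Appendix

### A. Proof of Proposition 2

*Nets.* For each instant $s$ we construct a set $\mathcal N_s$ of at most $9^k$ points with
$$\mathcal B_s\subseteq\operatorname{conv}\mathcal N_s\subseteq2\mathcal B_s.$$
Choose $f_1,\dots,f_k$ so that $f_j$ maximizes over $\mathcal B_s$ a nonzero functional that vanishes on $f_1,\dots,f_{j-1}$. If $\sum_jz_jf_j\in\mathcal B_s$, then $|z_j|\le1+\sum_{i>j}|z_i|$, so $|z_j|\le2^k$. The lattice generated by the vectors $f_j/(4k)$ thus has at most $2^{Ck^2}$ points in $\mathcal B_s$. Rounding $\frac78x$ shows that every $x\in\mathcal B_s$ is within $1/4$ of one of them.

A maximal subset of these points with mutual distances above $1/4$ is a $1/2$-net of $\mathcal B_s$. By a volume count it has at most $9^k$ points. Comparing support functions shows that its convex hull contains $\frac12\mathcal B_s$. Let $\mathcal N_s$ be this subset scaled by $2$.

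*Blocks.* Call a pair $s\le\tau$ *contracting* if every point of $\mathcal N_s$ starts a nominal trajectory with
$$|(x_t,u_t)|_t\le4\quad(s\le t<\tau),\qquad\|x_\tau\|_\tau\le\tfrac12. \tag{8}$$
The pair $(s,s)$ is not contracting.

The first block starts at $0$. If a block starts at $s$, the next one starts at the first $t$ for which $(s,t)$ is contracting. The trajectories (8), together with the zero trajectory, give (i). If there is no such $t$, the block ends at $T$, and minimizing trajectories from $\mathcal N_s$ give (i).

*The integrator.* For a block $\{s,\dots,\tau\}$, the pair $(s,\tau)$ is not contracting. Let $x^\circ\in\mathcal N_s$ be a point for which (8) fails. Consider all sequences that satisfy the bounds (8), whether or not they are trajectories. Their images
$$\big(x_s,\ (x_{t+1}-L_t(x_t,u_t))_{s\le t<\tau}\big)$$
form a compact convex set that does not contain $(x^\circ,0)$.

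Strict separation gives functionals $\pi_s,\dots,\pi_\tau$. Put $q_t(x,u)=\pi_{t+1}(L_t(x,u))-\pi_t(x)$, and denote dual norms by stars. After scaling,
$$1=\pi_s(x^\circ)>\tfrac12\|\pi_\tau\|_\tau^*+4\sum_{t=s}^{\tau-1}|q_t|_t^*. \tag{9}$$
Along any trajectory,
$$\pi_{t+1}(x_{t+1})-\pi_t(x_t)=q_t(x_t,u_t)+\pi_{t+1}(G_tw_t). \tag{10}$$

We sum (10) along three kinds of trajectories and use (9).

- Along a minimizing trajectory from $x\in F_t$, we obtain $|\pi_t(x)|\le2\|x\|_t$.
- A minimizing trajectory $(b^\circ_t,v^\circ_t)$ from $x^\circ$ has norms at most $2$. It therefore satisfies $\pi_t(b^\circ_t)\ge1-\frac24=\frac12$.
- Under a policy that shows viability, $|\sum_{t=s}^{\tau-1}\pi_{t+1}(G_tw_t)|\le2+2+\frac14$ for all disturbances. Choose the disturbances first to maximize and then to minimize every term. Since $0\in\mathcal W_t$, we obtain $\sum_t\max_w|\pi_{t+1}(G_tw)|\le\frac{17}2$.

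Set $(b_t,v_t)=50(b^\circ_t,v^\circ_t)$ and $\xi_t=\pi_t/\pi_t(b_t)$. Since $\pi_t(b_t)\ge25$, the first two claims in (3) hold. If $\xi_t(x)=0$, then $\pi_{t+1}(L_t(x,u))=q_t(x,u)$. Therefore
$$\sum_t\nu_t\le\tfrac1{25}\big(\tfrac94+\tfrac{17}2\big)<\tfrac12.\qquad∎$$

### B. Proof of Proposition 3

For a point $(x,y)$ at time $t$, write $a=(\xi_t(x),y/\gamma)\in\mathbb R^2$. Put $\sigma_t=\sum_{j=s}^{t-1}c'_j\le\eta$. By (5), one step changes $a$ by
$$\Delta a=\Big(\xi_{t+1}\big(L_t(x',u')+G_tw\big),\ \frac{\mu+g_t(w)}\gamma\Big).$$
Hence
$$|(x',u')|'_t\le2,\ |\mu|\le c_t\ \Longrightarrow\ |\Delta a|\le2c'_t. \tag{11}$$

*Step 1: Modes.* On $\operatorname{Win}_\circ$, the vector $a$ lies in a rectangle with sides $2$ and $1/\delta$. Choose at most $C\delta^{-5}$ points $\zeta\in\eta\mathbb Z^2$ such that every point of the rectangle is within $\eta$ of one of them. A *mode* is a pair $(\zeta,p)$, where $p$ is a vertex of $D$. There are at most $C\delta^{-6}$ modes.

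For a mode, let $p^\perp$ be a unit vector orthogonal to $p$, and put
$$\varphi=p\cdot(a-\zeta),\qquad\psi=p^\perp\cdot(a-\zeta).$$
Then $(x',\varphi,\psi)$ are affine coordinates on $F_t\times\mathbb R$.

*Step 2: The reduced game of a mode.* In this game, $\varphi$ plays the role of the accumulated cost. Let $\mathcal A'_t$ consist of the triples
$$\big(x',\ u',\ p_1\xi_{t+1}(L_t(x',u'))+p_2\mu/\gamma\big),$$
where $(x,u,\mu)\in\mathcal A_t$, $|(x',u')|'_t\le1$ and $|\xi_t(x)-\zeta_1|\le3\eta$. Let
$$g'_t(w)=p_1\xi_{t+1}(G_tw)+p_2g_t(w)/\gamma,$$
$$K'=\{(x',\varphi):(x,y)\in K,\ |\varphi|\le3\eta,\ |\psi|\le3\eta\}^\downarrow.$$
This is a game of the reduced plant, and $K'$ has height $6\eta=12\delta^2$.

Suppose that $(x,y)\in\operatorname{Win}$ and $|a-\zeta|\le\eta$, and play a winning strategy of the original game. All states lie in the balls $\mathcal B_t$, by (F1). Then (6) and (11) give $|a-\zeta|\le3\eta$ at all times. The same strategy therefore wins the reduced game:
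$$(x,y)\in\operatorname{Win},\ |a-\zeta|\le\eta\ \Longrightarrow\ (x',\varphi)\in\operatorname{Win}'. \tag{12}$$

Let $\mathcal S'_t$ and $P'_t$ describe the tube given by the hypothesis. We may assume that its points $(x',y')$ satisfy
$$-5\eta\le y'\le\delta+5\eta. \tag{13}$$
For the upper bound, note that $y'\le3\eta+\delta$ at time $\tau$, and that a step changes $y'$ by at most $2c'_t$.

For the lower bound, put $m_t=-3\eta-2(\sigma_\tau-\sigma_t)$ and replace each $y'$ by $\max\{y',m_t\}$. The sets $P'_t$ can only grow. The terminal points stay in $K'+E^+$, because offsets have a nonnegative last coordinate. The successors of a raised point have the same states as before, and their last coordinate is at most $m_{t+1}$. They therefore lie in the new $P'_{t+1}$.

*Step 3: Lifting the tube.* Let $R_t$ be the set of $(x,y)$ with
$$(x',\ \varphi-r-\delta\sigma_t)\in P'_t,\qquad\varphi\ge r-5\eta-2\sigma_t,\qquad|\psi|\le\eta+2\sigma_t. \tag{14}$$
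By (13), the second condition cuts $P'_t$ at or below the level of every point of $\mathcal S'_t$. Thus $R_t$ is the convex hull of at most $4M'$ points. For each point of $\mathcal S'_t$, there are two values of $\varphi$, its own and the lowest allowed, and two extreme values of $\psi$. Let $\mathcal S_t$ collect these points over all modes. The width is then as claimed.

Take one such point $(x,y)$ at a time $t<\tau$. The underlying point of $\mathcal S'_t$ comes with an input $u'$ and a triple $(\hat x',\hat u',\mu')\in\mathcal A'_t$. This triple arises from some $(\hat x,\hat u,\mu)\in\mathcal A_t$. Use this $\mu$ and the input $u=u'+\xi_t(x)v_t$. By (13) and (14),
$$|\xi_t(x)-\xi_t(\hat x)|\le r+\delta+12\eta\le200\delta.$$
It follows that
$$|(x-\hat x,u-\hat u)|_t\le9\delta+100\cdot200\delta\le\rho.$$

For every disturbance, $\varphi$ changes by
$$\mu'+g'_t(w)+p_1\xi_{t+1}\big(L_t(x'-\hat x',u'-\hat u')\big)\le\mu'+g'_t(w)+\delta c'_t.$$
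So the first condition in (14) holds at time $t+1$. The other two follow from (11), since $|(x',u')|'_t\le1+\delta$. All successors lie in $R_{t+1}$.

*Step 4: The initial set.* By convexity and downward closure, it is enough to cover the points
$$z+\big(e+(r+\theta)p_1b_s,\ \gamma(r+\theta)p_2\big),$$
where $z\in\operatorname{Win}_\circ$, $(e,\theta)\in E^-$ and $p$ is a vertex of $D$. Choose $\zeta$ within $\eta$ of $a(z)$. If $z$ has the coordinates $(x',\varphi,\psi)$ in the mode $(\zeta,p)$, then this point has the coordinates $(x'+e,\ \varphi+r+\theta,\ \psi)$. By (12), and since $|\varphi|,|\psi|\le\eta$, it lies in $R_s$.

*Step 5: The terminal set.* Let $(x,y)\in R_\tau$. Since $P'_\tau\subseteq K'+E^+$, there are $(e,\theta)\in E^+$ and $(\hat x,\hat y)\in K$ with
$$x'=\hat x'+e,\qquad\varphi-r-\delta\sigma_\tau\le\hat\varphi+\theta,\qquad|\hat\varphi|,|\hat\psi|\le3\eta.$$
Put $\alpha=a-\hat a$, so that $(x,y)=(\hat x,\hat y)+(e+\alpha_1b_\tau,\gamma\alpha_2)$. By (14),
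$$\tfrac\delta2\le r-10\eta\le p\cdot\alpha\le r+\theta+2\delta^3,\qquad|p^\perp\cdot\alpha|\le6\eta.$$
The lateral error therefore enters only to second order:
$$|\alpha|\le p\cdot\alpha+\frac{(p^\perp\cdot\alpha)^2}{2\,p\cdot\alpha}\le r+\theta+146\delta^3.$$
By (7), $\alpha\in(r+147\delta^3+\theta)D$.

If $\alpha_2<0$, replace it by $0$ and lower $\hat y$ accordingly. This is allowed because $D$ is symmetric about the first axis and $K$ is downward closed. Hence $R_\tau\subseteq K+\Lambda_{r+147\delta^3}(E^+)$ for every mode. The right side is convex and downward closed, so it contains $P_\tau$. ∎

### C. Proof of Proposition 4

We use induction on $k$. For $k=0$, the sets $\operatorname{Pre}_t\cdots\operatorname{Pre}_{\tau-1}(K)$ are half-lines or empty. Store their end points, take all offsets equal to $\{0\}$, and put $M_0=1$.

Now let $k\ge1$ and $\delta=10^{-6}\varepsilon$, so that $9\rho\le\varepsilon$.

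*Step 1: Scales.* Let $\Gamma_1,\dots,\Gamma_N$ be the blocks of Proposition 2, and put $c(\Gamma_i)=\sum_{t\in\Gamma_i}c_t$. Let $\chi_i=1$ if one of the given segments ends in $\Gamma_i$, and $\chi_i=0$ otherwise. With $H_{N+1}=0$, define
$$H_i=(1-\delta)H_{i+1}+4c(\Gamma_i)+12\varepsilon^2\chi_i,\qquad\gamma_i=\delta H_i+2c(\Gamma_i). \tag{15}$$
Since $\chi_N=1$, all $\gamma_i$ are positive. Summing (15) gives $\delta\sum_iH_i\le4+12$. Hence $\sum_i\gamma_i\le18$, whatever the number of blocks. Put
$$Y_i=200\,\delta\sum_{j<i}\gamma_j\le\varepsilon,\qquad i\le N+1.$$

*Step 2: Pieces and offsets.* Form the reduced plant on $\Gamma_i$ with $\gamma=\gamma_i$. Intersect $\Gamma_i$ with the given segments. Split each intersection greedily into maximal *pieces* whose internal steps have total reduced weight at most $\eta$. Each added cut closes a group of steps, the cut step included, of weight above $\eta$. These groups are disjoint, so the block has at most $\varepsilon^{-2}+1/\eta\le\delta^{-2}$ pieces.

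The induction hypothesis, with accuracy $\delta$, gives reduced offsets at both ends of each piece. Attach a radius $r$ to each of them as follows. Start the block with $r=\delta$. Add $147\delta^3$ across each piece, and add $\delta c'_t+\delta^3$ across each step $t$ between two pieces. Then $r\le152\delta$ throughout the block.

For a reduced offset $E$ at time $t$, with radius $r$, define
$$\hat E=\Lambda_r(E)+2\rho\,O_t\times[0,Y_i]. \tag{16}$$
It contains the origin and its last coordinate lies in $[0,Y_{i+1}]$, so it is an $\varepsilon$-offset. For a given segment $I$, let $E_I^-$ be the offset at the start of its first piece. Let $E_I^+$ be the offset at the end of its last piece.

*Step 3: Crossing a cut.* Let a piece end at $t<T$. A point of (16) has the state $e+\alpha_1b_t+o$, with $(e,\theta)\in E$, $\alpha\in(r+\theta)D$ and $o\in2\rho O_t$. We leave its last coordinate unchanged. We move $o$ along a convex combination of the trajectories of Proposition 2(i), scaled by $2\rho$. This contributes at most $8\rho$ to the norm $|\cdot|_t$.

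Suppose first that $t+1$ lies in the same block. Let $v'$ be the input given by (b) for the reduced plant, and apply $v'+\alpha_1v_t$ to $e+\alpha_1b_t$. This contributes at most $9\delta+100\cdot200\delta\le\rho$. By (5), $\alpha_1$ changes by at most $\delta c'_t$. By (7) and the choice of the radii, the point arrives in the next offset.

Suppose next that $t$ ends $\Gamma_i$. By (c) for the reduced plant,
$$\|e+\alpha_1b_t\|_t\le9\delta+100\cdot200\delta\le\rho-2\delta.$$
Move this part along a minimizing trajectory. The part $o$ arrives in $\rho\mathcal B_{t+1}$. The whole point therefore arrives in
$$(2\rho-2\delta)\mathcal B_{t+1}\times[0,Y_{i+1}]. \tag{17}$$
The next offset contains $2\rho\mathcal B_{t+1}\times[0,Y_{i+1}]$, so a margin of $2\delta\mathcal B_{t+1}$ remains.

In both cases the total norm is at most $9\rho\le\varepsilon$. This proves (b) at every cut between pieces. The same bounds at $t=T$ prove (c).

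*Step 4: The tube.* Consider a game on a given segment $I$, with a target $K$ of height $12\varepsilon^2$. Let $I_1,\dots,I_J$ be the pieces of $I$. We define targets backward, starting from $K_J=K$. Let $\operatorname{Win}_j$ be the winning set on $I_j$ for the target $K_j$. If $I_{j-1}$ ends at $t$, put
$$K_{j-1}=\begin{cases}\operatorname{Pre}_t(\operatorname{Win}_j)&\text{if }I_{j-1}\text{ and }I_j\text{ lie in one block},\\ \operatorname{Pre}_t(\operatorname{Win}_j^\flat)&\text{otherwise.}\end{cases}$$
Flattening enlarges targets, so $\operatorname{Win}\subseteq\operatorname{Win}_1$. By (F1), (F2) and (15), the set $\operatorname{Win}_j$ has height $H_i\le\gamma_i/\delta$ whenever $I_j\subseteq\Gamma_i$.

Proposition 3 thus gives a $\rho$-tube on each piece. Add to each of its points every vector $(2\rho\,o_t,Y_i)$, where $o$ runs over the trajectories of Proposition 2(i), and add the inputs in the same way. The result is a $9\rho$-tube from $\operatorname{Win}_j+\hat E_j^-$ to $K_j+\hat E_j^+$, where $\hat E_j^\pm$ are the offsets (16) of $I_j$. Its width is at most $(9^k+1)\,C\delta^{-6}M_{k-1}(\delta)$.

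It remains to join consecutive tubes. A terminal point of the tube on $I_{j-1}$ is the sum of a point of $K_{j-1}$ and a point of $\hat E_{j-1}^+$. Apply to the first the pair $(u,\mu)$ from the definition of $\operatorname{Pre}_t$. Apply to the second the input of Step 3.

Within a block, all successors then lie in $\operatorname{Win}_j+\hat E_j^-$. Between blocks, they lie in the sum of $\operatorname{Win}_j^\flat$ and the set (17). By (F2), this sum is also contained in $\operatorname{Win}_j+\hat E_j^-$. The next tube covers that set, so the tubes join into an $\varepsilon$-tube on $I$. This proves (a).

*Step 5: Counting.* Both the width and the number of points that generate (16) are at most
$$M_k(\varepsilon)=C\,10^k\,\delta^{-6}M_{k-1}(\delta),\qquad\delta=10^{-6}\varepsilon.$$
With $M_0=1$, this recursion gives $M_k(\varepsilon)\le2^{Ck^2}\varepsilon^{-6k}$. ∎
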